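\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,geometry,setspace}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\T}{^{\top}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\textbf{Omitted Variable Bias with Several Endogenous Treatments: Sharp Bounds and the Complexity of the First-Stage Check}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With one treatment and one instrument, the omitted variable bias (OVB) bound for an instrumental variable (IV) estimand is an interval, two rays or the whole line, and a sign check on the first stage tells whether it is bounded. We ask what remains of this picture with $k$ treatments. We derive a bound that is sharp in the Gaussian partially linear IV model. With $k$ instruments, the bound for any contrast is still an interval or the complement of one. With $k+1$ instruments, the bound for a single coefficient can have $2^k$ pieces. Our main result determines how accurately the first-stage check can be carried out in polynomial time. If $\chi$ is the condition number of the correlation matrix of the reduced-form residuals, a semidefinite program finds the breakdown point of the first stage within a factor $\sqrt{\pi\log\chi}+4$. As $\chi\to\infty$, improving the leading term by any constant factor is NP-hard, even when each instrument moves only its own treatment.
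\\\\
\textbf{Keywords: }Instrumental variables, Sensitivity analysis, Partial identification, Semidefinite programming, Hardness of approximation
\end{abstract}
\clearpage
\onehalfspacing

\section{Introduction}
When an instrument is valid only conditional on an omitted variable, both the reduced form and the first stage are biased. Building on \citet{CCNSS}, \citet{Yen} gives each equation its own sensitivity parameter and shows that the resulting bound for the ratio is an interval, two rays or the real line. The procedure recommended there begins by checking that the omitted variable cannot eliminate the first stage. Many IV designs have several treatments, such as fields of study \citep{KLM} or schools \citep{AHPW}. An omitted variable can then make the first-stage matrix singular while changing each entry only slightly. This paper asks what the bound looks like in that case, and whether the check can still be carried out.

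Let $V=(Y,D_1,\ldots,D_k)\T$ collect the outcome and the treatments, with coordinates numbered $0,\ldots,k$. Let $Z$ be the instruments, $X$ the observed covariates and $A$ the omitted ones. Let $\mathcal G_s\subseteq\mathcal G$ be closed linear spaces of square-integrable functions of $W_s=(Z,X)$ and $W=(Z,X,A)$. The long and short regressions $g$ and $g_s$ are the projections of $V$ on $\mathcal G$ and $\mathcal G_s$. Let $\alpha=(\alpha_1,\ldots,\alpha_m)\T$ be Riesz representers in $\mathcal G$, and let $\alpha_s$ be their projection on $\mathcal G_s$. Define the $m\times(k+1)$ matrices
\[
M=[\lambda,\Gamma]:=E[\alpha g\T],\qquad M_s=[\lambda_s,\Gamma_s]:=E[\alpha_sg_s\T].
\]
The parameter of interest $\theta\in\mathbb R^k$ satisfies
\begin{equation}
\lambda=\Gamma\theta,\label{long}
\end{equation}
but the data identify only $M_s$. The setting of \citet{Yen} is $k=m=1$.

\textbf{Example 1 (PLIVM)}: The partially linear IV model with $Z\in\mathbb R^m$ is
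\[
Y=\theta\T D+f(X,A)+u_Y,\qquad D=\Gamma\T Z+h(X,A)+u_D,
\]
with $E[u_Y|W]=0$ and $E[u_D|W]=0$. The spaces $\mathcal G$ and $\mathcal G_s$ consist of the functions that are partially linear in $Z$. We have $\alpha=E[\mathrm{Var}(Z|X,A)]^{-1}(Z-E[Z|X,A])$, and $\alpha_s$ is the same expression without $A$. We speak of the \emph{Gaussian PLIVM} when the observed law has the form
\begin{equation}
Z=l(X)+\tilde Z,\qquad V=M_s\T Z+h_s(X)+e,\label{gauss}
\end{equation}
where $X$, $\tilde Z\sim N(0,\Sigma)$ and $e\sim N(0,\Omega)$ are independent and $\Sigma$ is nonsingular.

\textbf{Example 2 (Several offers)}: Let $Z\in\{0,\ldots,m\}$, leave the regressions unrestricted, and set
\[
\alpha_i=\frac{1\{Z=i\}}{P(Z=i|X,A)}-\frac{1\{Z=0\}}{P(Z=0|X,A)}.
\]
Then $\lambda_i$ is the intention-to-treat effect of offer $i$, and $\Gamma_{ij}$ is its effect on take-up of treatment $j$. For $k=m=1$, $\theta$ is the local average treatment effect under the usual assumptions.

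Our analysis rests on the fact that each row of $M-M_s$ obeys two restrictions. The sensitivity parameters place it in a box. The covariance matrix of the observed residuals places it in an ellipsoid. Together these give the sharp bound (Theorem 1), whose shape we then describe (Theorems 2 and 3). Either restriction alone would allow the first-stage check to be approximated within a universal constant. With both, no constant is possible unless P${}={}$NP, and the best factor is $(1+o(1))\sqrt{\pi\log\chi}$, where $\chi$ is the condition number of the residual correlation matrix (Theorems 4 and 5).

\citet{CH} and \citet{FZ} develop $R^2$-based sensitivity analyses for linear IV with one treatment. \citet{MFG} study several treatments with possibly invalid instruments, and \citet{BBAK} study the size of analytical bounds in discrete IV models. The closest mathematical work lies outside econometrics. If the ellipsoid is dropped, our bound is the solution set of an interval linear system \citep{OP}. Checking such a system for singularity is NP-hard \citep{PR}, and for the boxes that arise here it can be approximated within Grothendieck's constant \citep{AN}. If the box is dropped, the best factor is $\sqrt{\pi/2}$ \citep{Nesterov,BRS}. For general intersections of ellipsoids, the known guarantees grow with the number of constraints \citep{NRT,JKN}, and \citet{Brieden} excludes constant factors for norm maximization over polytopes. To our knowledge, the dimension-free guarantee in terms of $\chi$ and the lower bound with the same leading constant are new.

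Section 2 constructs the bound. Section 3 treats computation and inference. Section 4 gives a numerical illustration and Section 5 concludes. The theorems are proved in the appendix.

\section{Methodology}
\subsection{Constructing the OVB Bound for $\theta$}
Let $\Omega:=E[(V-g_s)(V-g_s)\T]$, assumed nonsingular. Given sensitivity parameters $C_{\alpha,1},\ldots,C_{\alpha,m}$ and $C_0,\ldots,C_k$, we call $A$ \emph{admissible} if, for all $i$ and $j$,
\begin{equation}
E[(\alpha_i-\alpha_{s,i})^2]\le a_i^2:=C_{\alpha,i}^2E[\alpha_{s,i}^2],\qquad
E[(g_j-g_{s,j})^2]\le b_j^2:=C_j^2\Omega_{jj}.\label{budget}
\end{equation}
We assume $a_i>0$ and $b_j>0$. For $k=m=1$ these are the parameters $C_\alpha$, $C_Y$ and $C_D$ of \citet{Yen}. As in the application there, we do not restrict the correlations between $\alpha-\alpha_s$ and $g-g_s$. Define
\begin{align*}
\B&:=\{y\in\mathbb R^m:|y_i|\le a_i\text{ for all }i\},\\
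K&:=\{x\in\mathbb R^{k+1}:|x_j|\le b_j\text{ for all }j,\ x\T\Omega^{-1}x\le1\},
\end{align*}
and the norm $\nu(w):=\max_{x\in K}x\T w$. The OVB bound is
\begin{equation}
\Theta:=\{\theta\in\mathbb R^k:(1,-\theta\T)\T\in\W\},\qquad
\W:=\{w\in\mathbb R^{k+1}:M_sw\in\nu(w)\B\}.\label{set}
\end{equation}
The set $\W$ is closed under multiplication by real scalars.

\begin{theorem}\mbox{}
\begin{enumerate}
\item If $A$ is admissible and $Mw=0$, then $w\in\W$. In particular, every solution of (\ref{long}) lies in $\Theta$.
\item In the Gaussian PLIVM, for every nonzero $w\in\W$ there is an admissible scalar $A$, compatible with the observed law, such that $E[V|W]$ is partially linear in $Z$ and $Mw=0$. Hence $\Theta$ is the identified set.
\end{enumerate}
\end{theorem}

If the box in the definition of $K$ lies inside the ellipsoid, then $\nu(w)=\sum_jb_j|w_j|$, and $\theta\in\Theta$ reads
\begin{equation}
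|(\lambda_s-\Gamma_s\theta)_i|\le a_i\Big(b_0+\sum_{j=1}^kb_j|\theta_j|\Big),\qquad i=1,\ldots,m.\label{OP}
\end{equation}
This is the inequality of \citet{OP}. For $k=m=1$ it is the condition $\phi^-_\theta\le0\le\phi^+_\theta$ of \citet{Yen}. In general (\ref{OP}) is only an outer bound. It ignores that $A$ cannot explain more than all of the residual variance of any linear combination of $Y$ and $D$.

\subsection{The Shape of the OVB Bound}
For $c\ne0$, write $c\T\Theta:=\{c\T\theta:\theta\in\Theta\}$ for the bound on a contrast.

\begin{theorem}\mbox{}
\begin{enumerate}
\item Suppose that $\lambda_s=\Gamma_s\theta_s$ for some $\theta_s$, as is the case when $m=k$ and $\Gamma_s$ is nonsingular. Then $c\T\Theta$ is an interval, possibly unbounded, or the complement of a bounded interval.
\item Let $k\ge1$ and $m=k+1$. On a nonempty open set of inputs $(M_s,\Omega,a,b)$, the set $\Theta$ is bounded and the bound for $\theta_1$ has at least $2^k$ connected components.
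\end{enumerate}
\end{theorem}

Thus the classification in Theorem 1 of \citet{Yen} does not depend on having one treatment. It holds whenever the short equations have a solution, and one overidentifying restriction can destroy it. Disconnected solution sets are familiar for overdetermined interval systems. Part 2 shows that a single extra equation produces exponentially many pieces in one coordinate.

\subsection{The First-Stage Check}
Now let $m=k$, let $\Gamma_s$ be nonsingular, and put $\theta_s:=\Gamma_s^{-1}\lambda_s$ and $w_s:=(1,-\theta_s\T)\T$. For a $(k+1)\times k$ matrix $H$, define
\begin{equation}
R(H):=\max_{y\in\B}\nu(Hy)=\max_{x\in K,\,y\in\B}x\T Hy.\label{R}
\end{equation}
We use the matrices
\[
H_\infty:=\begin{bmatrix}0\\ \Gamma_s^{-1}\end{bmatrix},\qquad
H_t:=H_\infty+\frac{w_sc\T\Gamma_s^{-1}}{c\T\theta_s-t}\quad(t\ne c\T\theta_s).
\]
We call $R_\infty:=R(H_\infty)$ the \emph{first-stage index}. Also let $B_c:=\nu(w_s)\sum_ia_i|(c\T\Gamma_s^{-1})_i|$.

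\begin{theorem}\mbox{}
\begin{enumerate}
\item If $R_\infty<1$, then $\Gamma$ is nonsingular for every admissible $A$, and $c\T\Theta$ is a compact interval containing $c\T\theta_s$. The distance from $c\T\theta_s$ to each endpoint lies between $B_c/(1+R_\infty)$ and $B_c/(1-R_\infty)$.
\item If $R_\infty\ge1$, then $\Theta$ is unbounded. In the Gaussian PLIVM, some admissible $A$ then makes $\Gamma$ singular.
\item If $R(H_t)<1$, then $t\notin c\T\Theta$. If $R(H_t)>1$, then $t\in c\T\Theta$.
\end{enumerate}
\end{theorem}

The link between boundedness and nonsingularity parallels that for interval systems \citep{Jansson}. For $k=1$, under (\ref{OP}), we have $R_\infty=a_1b_1/|\Gamma_s|$. The condition $R_\infty<1$ then says that Yen's first-stage bounds $\gamma^-$ and $\gamma^+$ have the same sign. When $\lambda^-$ and $\gamma^-$ are positive, the endpoints $\lambda^-/\gamma^+$ and $\lambda^+/\gamma^-$ attain the two distances in part 1.

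Multiplying every $C_{\alpha,i}$ by a common factor multiplies $R(H)$ by that factor. Hence $1/R_\infty$ is the multiple at which the first stage breaks down, and $1/R(H_t)$ is the multiple beyond which the value $t$ can no longer be excluded.

\section{Computation and Inference for the OVB Bound}
\subsection{A Semidefinite First-Stage Check}
The maximum in (\ref{R}) is attained at a vertex of $\B$, so $2^{k-1}$ convex programs compute it exactly. This is the method to use when $k$ is small. For large $k$, we use the standard relaxation that replaces the numbers $x_j$ and $y_i$ by vectors $v_j$ and $u_i$ in a Hilbert space:
\begin{equation}
\begin{split}
S(H):=\max\Big\{\sum_{j,i}H_{ji}\langle v_j,u_i\rangle:\ &\|u_i\|\le a_i,\ \|v_j\|\le b_j,\\
&\sum_{j,l}(\Omega^{-1})_{jl}\langle v_j,v_l\rangle\le1\Big\}.
\end{split}\label{sdp}
\end{equation}
This is a semidefinite program in a Gram matrix of order $2k+1$, which can be solved to any fixed accuracy in polynomial time. Let $\chi$ be the ratio of the largest to the smallest eigenvalue of the correlation matrix associated with $\Omega$. Logarithms are natural.

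\begin{theorem}
For every $H$,
\[
R(H)\le S(H)\le\rho\,R(H),\qquad \rho:=\sqrt{\pi\log\min\{\chi,k+1\}}+4.
\]
\end{theorem}

Consider the check that passes when $S(H_\infty)<1$. It never passes a first stage that can fail. It passes every first stage whose index remains below one when all $C_{\alpha,i}$ are multiplied by $\rho$. Similarly, the set $\{c\T\theta_s\}\cup\{t:S(H_t)\ge1\}$ contains $c\T\Theta$. It is contained in the bound obtained by multiplying the $C_{\alpha,i}$ by any number larger than $\rho$.

The proof rounds the vectors by clipped Gaussian projections, as in \citet{CW}. It bounds the rounding error by $S(H)$ itself, as in classical proofs of Grothendieck's inequality \citep[see][]{AN}. The additional step is to show that clipping at about $\sqrt{2\log\chi}$ standard deviations keeps that error inside the ellipsoid, in any dimension.

\subsection{Optimality of the Check}
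In the next theorem, the inputs $(M_s,\Omega,a,b)$ are rational and $k$ is part of the input. The inputs used in the proof arise from a Gaussian PLIVM with all $C_j\le1$.

\begin{theorem}
For every $\epsilon>0$ and every sufficiently large $\bar\chi$, it is NP-hard to distinguish between
\[
R_\infty\ge1\qquad\text{and}\qquad R_\infty\le\frac{1+\epsilon}{\sqrt{\pi\log\bar\chi}}
\]
on inputs with $\chi\le\bar\chi$. This holds even when $\Gamma_s=I$, all $a_i$ are equal and all $b_j$ are equal. The same is true with $R(H_t)$ in place of $R_\infty$, for $c=(1,0,\ldots,0)\T$ and $t=1$.
\end{theorem}

Unless P${}={}$NP, therefore, no valid polynomial-time check has a worst-case guarantee in terms of $\chi$ with a smaller leading term than (\ref{sdp}). The source of the difficulty differs from that in \citet{PR}. With $\Gamma_s=I$ and no ellipsoid, the index is simply $\sum_{i\ge1}a_ib_i$. Here the difficulty comes entirely from the correlation of the residuals.

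The reduction follows the framework of \citet{GRSW} and \citet{BRS}. Penalizing the nonlinear part of a bounded function is an idea also used by \citet{KO}, whose hardness result assumes the Unique Games Conjecture. In our construction, the ellipsoid forces a function with values in $[-1,1]$ to be close to a linear one. A linear function with no large coefficient is nearly Gaussian, so its variance can be at most about $1/(2\log\bar\chi)$. Its mean absolute value is then at most about $1/\sqrt{\pi\log\bar\chi}$.

\subsection{Confidence Set for the Parameter}
Sampling error can be handled by routine test inversion, for any $m$ and without a rank condition on $\Gamma_s$. Suppose that $\sqrt n(\hat M_s-M_s)$ is asymptotically normal with mean zero and a nonsingular, consistently estimated covariance matrix. Suppose also that $\hat a$ and $\hat\Omega$ are $\sqrt n$-consistent. Let $\hat\nu$ be the plug-in norm, let $\mathrm{se}_i(w)$ be the standard error of $(\hat M_sw)_i$, and take $\vartheta_n\to0$ with $\sqrt n\vartheta_n\to\infty$. Define
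\[
\hat\W:=\Big\{w:|(\hat M_sw)_i|\le(1+\vartheta_n)\hat a_i\hat\nu(w)+\Phi^{-1}\Big(1-\frac{\tau}{2m}\Big)\mathrm{se}_i(w)\text{ for all }i\Big\}.
\]
If $\Omega\preceq r^2\hat\Omega$, then $K\subseteq r\hat K$ and $\nu\le r\hat\nu$. Hence $a_i\nu\le(1+\vartheta_n)\hat a_i\hat\nu$ with probability tending to one. Bonferroni's inequality then gives $\liminf_nP(w\in\hat\W)\ge1-\tau$ for each $w\in\W$. Taking $w_0=1$ yields a confidence set for $\theta$. We may declare the first stage robust when $\hat\W$ contains no nonzero $w$ with $w_0=0$. If $\W$ contains such a vector, this declaration has asymptotic probability at most $\tau$.

\section{Numerical Illustration}
Let $\Gamma_s=\gamma I$ with $\gamma>0$, and let $\Omega$ be diagonal with $\Omega_{jj}=\sigma^2$ for $j\ge1$. Suppose that $E[\alpha_{s,i}^2]=v^2$, and that all instruments and all treatments share the parameters $C_\alpha$ and $C_D$. Maximizing the $\ell_1$ norm over the intersection of a cube and a ball gives
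\[
R_\infty=\frac{C_\alpha\min\{kC_D,\sqrt k\}}{\gamma/(v\sigma)}.
\]
The denominator is the value of $C_\alpha C_D$ at which a single first stage fails. For men in the Job Training Partnership Act experiment, \citet{Yen} reports a cut-off of $0.66$. We borrow this number as the population value for a hypothetical design with $k$ programs.

With $C_\alpha=C_D=0.3$, each program passes the one-treatment check by a factor above seven. Jointly, $R_\infty\approx0.136k$ for $k\le11$, so the first stage fails at $k=8$. With Yen's calibrated values $C_\alpha=0.138$ and $C_D=0.043$, it survives up to $k=111$. Checking the treatments one at a time overstates the breakdown point by the factor $k$ whenever $kC_D^2\le1$.

\section{Conclusion}
The OVB bound for IV estimands extends to several treatments, and its familiar shapes survive whenever the short equations have a solution. The first-stage check becomes a bilinear optimization problem whose best polynomial-time approximation factor is $(1+o(1))\sqrt{\pi\log\chi}$, unless P${}={}$NP. A single semidefinite program attains this factor.

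Two limits should be noted. Sharpness is proved for the Gaussian PLIVM; for other laws, and for Example 2, the bound is valid but may be conservative. Also, Theorem 5 is a worst-case statement for large $\chi$ and $k$, and it does not give the best factor at a fixed $\chi$.

\clearpage
\appendix
\section{Proof of Theorems}
\subsection{Proof of Theorem 1}
\begin{proof}
\emph{Part 1.} Both $\alpha-\alpha_s$ and $g-g_s$ are orthogonal to $\mathcal G_s$. This gives the bias formula of \citet{CCNSS},
\[
M-M_s=E[(\alpha-\alpha_s)(g-g_s)\T].
\]
Since $V-g$ is orthogonal to $g-g_s$, we also have $E[(g-g_s)(g-g_s)\T]\preceq\Omega$. Write row $i$ of $M-M_s$ as $a_ix\T$. By the Cauchy--Schwarz inequality and (\ref{budget}), $|x_j|\le b_j$ for all $j$, and $(x\T z)^2\le z\T\Omega z$ for all $z$. Taking $z=\Omega^{-1}x$ shows that $x\in K$. If $Mw=0$, then $|(M_sw)_i|=a_i|x\T w|\le a_i\nu(w)$.

\emph{Part 2.} Choose $x\in K$ with $x\T w=\nu(w)>0$, and put $y:=M_sw/\nu(w)\in\B$. Let $\xi\sim N(0,1)$ be independent of the observed variables. In the notation of (\ref{gauss}), define
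\[
U:=x\T\Omega^{-1}e+(1-x\T\Omega^{-1}x)^{1/2}\xi,\qquad A:=U+y\T\tilde Z.
\]
Then $U\sim N(0,1)$, the pair $(e,U)$ is independent of $(Z,X)$, and $E[e|U]=xU$. Conditioning on $W$ is the same as conditioning on $(Z,X,U)$, so
\[
E[V|W]=g_s+xU=(M_s-yx\T)\T Z+h_s(X)+x\{A+y\T l(X)\}.
\]
This is partially linear, with $M=M_s-yx\T$. Hence $Mw=0$.

The vector $\Sigma^{-1}\tilde Z-yU$ has entries in $\mathcal G$. It is uncorrelated with $A$, and so by normality it is independent of $(X,A)$. It has mean zero, and its cross moment with $Z$ is the identity matrix. It is therefore the long representer $\alpha$. Thus $\alpha-\alpha_s=-yU$ and $g-g_s=xU$, and $A$ is admissible. Finally, if $w=(1,-\theta\T)\T$, then $E[Y-\theta\T D|W]$ is a function of $(X,A)$ alone. So the model of Example 1 holds with coefficient $\theta$.
\end{proof}

\subsection{Proof of Theorem 2}
\begin{lemma}
Suppose that $M_sw_s=0$ and $w\in\W$. Then $w+rw_s\in\W$ for all $r\ge0$, or for all $r\le0$.
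\end{lemma}
\begin{proof}
Choose $x\in K$ with $x\T w=\nu(w)$. Whenever $rx\T w_s\ge0$, we have $\nu(w+rw_s)\ge\nu(w)$ and $M_s(w+rw_s)=M_sw$.
\end{proof}

\medskip
\begin{proof}[Proof of the theorem]
\emph{Part 1.} Clearly $\theta_s\in\Theta$. Let $\theta\in\Theta$, and apply Lemma 1 with $w=(1,-\theta\T)\T$ and $w_s=(1,-\theta_s\T)\T$. For $r\ne-1$, the vector $(w+rw_s)/(1+r)$ corresponds to the point $\theta_s+(\theta-\theta_s)/(1+r)$. So $\Theta$ contains $\theta_s+q(\theta-\theta_s)$ for all $q\in[0,1]$, or for all $q\notin(0,1)$. Put $J:=c\T\Theta$ and $t_0:=c\T\theta_s$. We have shown:
\begin{quote}
$(*)$ For each $t\in J$, the set $J$ contains the closed segment between $t_0$ and $t$, or it contains everything outside the open segment.
\end{quote}
If the first alternative always holds, $J$ is an interval. Otherwise the second holds for some $t$, say $t>t_0$, and $\mathbb R\setminus J\subseteq(t_0,t)$. Suppose that $\mathbb R\setminus J$ is not an interval. Then there are $t_0<t_1<t_2<t_3$ with $t_2\in J$ and $t_1,t_3\notin J$. This contradicts $(*)$ at $t_2$.

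\emph{Part 2.} Take $\Omega=I$ and $a_i=b_j=(k+1)^{-1/2}$, so that $\nu(w)=(k+1)^{-1/2}\|w\|_1$. Number rows and columns by $0,\ldots,k$. Let $F$ be the skew-symmetric matrix with $F_{1j}=-F_{j1}=2^{-j}$ for $2\le j\le k$ and all other entries zero. Set $M_s:=(I+F)^{-1}$. For $\|y\|_\infty=1$,
\[
(I+F)y\in\W\iff\|(I+F)y\|_1\ge k+1.
\]
The absolute row sums of $F$ are less than one. Hence, whenever $\|y\|_\infty\le1$ and $y_i=\pm1$, coordinate $i$ of $(I+F)y$ is nonzero and has the sign of $y_i$. At a vertex $y$ of the cube $[-1,1]^{k+1}$, it follows that
\[
\|(I+F)y\|_1=y\T(I+F)y=k+1.
\]
By convexity, this norm is at most $k+1$ on the cube. If $|y_i|<1$, then $y$ is a proper convex combination of the two points obtained by setting $y_i=\pm1$. Their images have opposite signs in coordinate $i$, so the inequality is strict.

Thus $\W$ consists of the multiples of $(I+F)y$ with $y$ a vertex. Normalizing by $y_0=1$, we find that $\Theta$ has $2^k$ points. Their first coordinates $-y_1-\sum_{j=2}^k2^{-j}y_j$ are distinct.

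Now replace $a$ by $(1+\delta)a$. For $\delta>0$, these $2^k$ points satisfy all the inequalities strictly. The intersection of $\W$ with the unit sphere is compact, and it decreases to the original finite set as $\delta\downarrow0$. For small $\delta$, it therefore lies in a union of open neighborhoods on which $w_0$ is bounded away from zero and $-w_1/w_0$ stays in $2^k$ separated intervals. By continuity of $\nu$ in $(\Omega,b)$ and compactness of the sphere, both properties persist under small changes of the inputs.
\end{proof}

\subsection{Proof of Theorem 3}
\begin{proof}
Note that $M_sH_\infty=M_sH_t=I$.

\emph{Part 1.} Suppose that $\Gamma d=0$ for an admissible $A$ and some $d\ne0$. Then $w=(0,d\T)\T\in\W$ by Theorem 1. The vector $y=M_sw/\nu(w)\in\B$ satisfies $\nu(H_\infty y)=1$, which contradicts $R_\infty<1$.

For $\theta\in\Theta$, put $w=(1,-\theta\T)\T$ and $y=M_sw/\nu(w)\in\B$. Then
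\[
w=w_s+\nu(w)H_\infty y,\qquad\theta=\theta_s-\nu(w)\Gamma_s^{-1}y.
\]
The first identity gives $\nu(w)\le\nu(w_s)/(1-R_\infty)$. The second then gives $|c\T(\theta-\theta_s)|\le B_c/(1-R_\infty)$. So the closed set $\Theta$ is compact, and $c\T\Theta$ is an interval by Theorem 2.

Conversely, let $y\in\B$. The map $r\mapsto\nu(w_s+rH_\infty y)$ is a contraction of $[0,\infty)$. Its fixed point satisfies $r\ge\nu(w_s)/(1+R_\infty)$, and $w_s+rH_\infty y\in\W$. Hence $\theta_s-r\Gamma_s^{-1}y\in\Theta$. Choosing $y$ to maximize or minimize $c\T\Gamma_s^{-1}y$ gives the lower bound for the two distances.

\emph{Part 2.} Choose $y\in\B$ with $\nu(H_\infty y)\ge1$. Then $w=H_\infty y$ is a nonzero element of $\W$ with $w_0=0$. In the Gaussian PLIVM, Theorem 1 provides an admissible $A$ with $Mw=0$, so $\Gamma$ is singular. By Lemma 1, $\theta_s-\Gamma_s^{-1}y/r\in\Theta$ for all $r>0$ or for all $r<0$. Hence $\Theta$ is unbounded.

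\emph{Part 3.} The matrix $H_t$ is injective and $(t,c\T)H_t=0$. Its range is therefore the hyperplane $\{w:(t,c\T)w=0\}$. If $t=c\T\theta$ with $\theta\in\Theta$, then $w=(1,-\theta\T)\T$ lies in this hyperplane, so $w=H_tM_sw$. Taking $y=M_sw/\nu(w)$ shows that $R(H_t)\ge1$.

If $R(H_t)>1$, continuity gives $y\in\B$ with $\nu(H_ty)>1$ and $c\T\Gamma_s^{-1}y\ne0$. Then $w=H_ty\in\W$ and $w_0\ne0$. Dividing by $w_0$ yields $\theta\in\Theta$ with $c\T\theta=t$.
\end{proof}

\subsection{Proof of Theorem 4}
\begin{proof}
Write $R=R(H)$ and $S=S(H)$. One-dimensional vectors are feasible in (\ref{sdp}), so $R\le S$. By rescaling the coordinates, together with $b$ and the rows of $H$, we may assume that $\Omega$ is a correlation matrix. Denote its extreme eigenvalues by $\omega_{\min}$ and $\omega_{\max}$. Let $v_j,u_i\in\mathbb R^{2k+1}$ attain $S$, and let $G$ be the Gram matrix of the $v_j$. Since $\tr(\Omega^{-1}G)\le1$, we have $\tr G\le\omega_{\max}$.

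\emph{Step 1: Rounding.} Let $T:=(2\log\chi+4)^{1/2}\ge2$ and $\xi\sim N(0,I_{2k+1})$. Let $x_j$ be $v_j\T\xi$ clipped to the interval $[-T\|v_j\|,T\|v_j\|]$, and let $y_i:=\|u_i\|\,\mathrm{sign}(u_i\T\xi)$. With $N$ standard normal, put
\[
\beta:=P(|N|\le T),\qquad\delta^2:=E[(|N|-T)_+^2].
\]
Gaussian integration by parts gives $E[x_j\xi]=\beta v_j$, and we have $E[y_i\xi]=\sqrt{2/\pi}\,u_i$. Hence
\[
x_j=\beta v_j\T\xi+p_j,\qquad y_i=\sqrt{2/\pi}\,u_i\T\xi+q_i,
\]
where $p_j$ and $q_i$ are orthogonal to all linear functions of $\xi$. Moreover,
\[
E[p_j^2]\le E[(x_j-v_j\T\xi)^2]=\delta^2\|v_j\|^2,\qquad E[q_i^2]=(1-2/\pi)\|u_i\|^2.
\]

\emph{Step 2: The rounding error.} It follows that
\begin{equation}
E[p\T\Omega^{-1}p]\le\delta^2\tr G/\omega_{\min}\le\delta^2\chi.\label{err}
\end{equation}
Since $\chi\ge1$, the random variables $p_j/(\delta\sqrt\chi)$ and $-q_i/\sqrt{1-2/\pi}$, regarded as vectors in $L^2$, are feasible in (\ref{sdp}). Therefore
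\begin{equation}
E[x\T Hy]=\beta\sqrt{2/\pi}\,S+E[p\T Hq]\ge\sqrt{2/\pi}\,\Big(\beta-\delta\sqrt{\chi(\pi/2-1)}\Big)S.\label{low}
\end{equation}

\emph{Step 3: Returning to $K$.} Let $Q:=(x\T\Omega^{-1}x)^{1/2}$. Then $x/\max\{T,Q\}\in K$ and $y\in\B$. By orthogonality and (\ref{err}), $E[Q^2]\le1+\delta^2\chi$. Since $\max\{T,Q\}\le T+Q^2/(4T)$,
\begin{equation}
E[x\T Hy]\le\Big(T+\frac{1+\delta^2\chi}{4T}\Big)R.\label{up}
\end{equation}

\emph{Step 4: Constants.} The normal density satisfies $\varphi(T)\le0.054/\chi$. Thus $1-\beta\le2\varphi(T)/T\le0.108/T$. Also,
\[
\delta^2\le2\varphi(T)\int_0^\infty s^2e^{-Ts}ds=\frac{4\varphi(T)}{T^3},\qquad\text{so}\qquad\delta^2\chi\le\frac{0.108}{T^2}.
\]
The parenthesis in (\ref{low}) is then at least $1-0.36/T$. The parenthesis in (\ref{up}) is at most $T+0.26/T\le(T+1)(1-0.36/T)$. We conclude that
\[
S\le\sqrt{\pi/2}\,(T+1)R\le\big(\sqrt{\pi\log\chi}+3\sqrt{\pi/2}\big)R\le\big(\sqrt{\pi\log\chi}+4\big)R.
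\]

\emph{Step 5: The bound in terms of $k$.} Take instead $x_j=v_j\T\xi$, without clipping. Then $E[x\T Hy]=\sqrt{2/\pi}\,S$ and $E[Q]\le1$. The Gaussian maximal inequality gives $E[\max_j|x_j|/b_j]\le\sqrt{2\log(2k+2)}$. Since $x\T Hy\le(\max_j|x_j|/b_j+Q)R$, we obtain
\[
S\le\sqrt{\pi/2}\,\big(\sqrt{2\log(2k+2)}+1\big)R\le\big(\sqrt{\pi\log(k+1)}+4\big)R.
\]
\end{proof}

\subsection{Proof of Theorem 5}
An instance of Smooth Label Cover consists of a regular graph $(\mathcal V,\mathcal E)$ and, for each edge $e$ and each endpoint $v$ of $e$, a map $\pi_{ev}:[p]\to[p']$. A labeling $\Lambda:\mathcal V\to[p]$ satisfies $e=\{v,w\}$ if $\pi_{ev}(\Lambda(v))=\pi_{ew}(\Lambda(w))$. We use the following result of \citet{GRSW}, in the form stated in Section 2 of \citet{BRS}.

\begin{lemma}
For every $\zeta>0$ there is an integer $d$ with the following property. For every $\mu>0$ there are integers $p,p'$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges (YES) from instances where every labeling satisfies less than a fraction $\zeta$ of the edges (NO). This holds for instances such that:
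\begin{itemize}
\item[(a)] for each vertex $v$ and labels $i\ne i'$, at most a fraction $\mu$ of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$;
\item[(b)] each preimage $\pi_{ev}^{-1}(j)$ has at most $d$ elements;
\item[(c)] each set of $r|\mathcal V|$ vertices spans at least $(r^2/2)|\mathcal E|$ edges.
\end{itemize}
\end{lemma}
We need (c) only for $r$ above a fixed positive constant.

\medskip
\begin{proof}[Proof of the theorem]
Put $\eta:=1/\lfloor\bar\chi/2\rfloor$ and $L:=\log(1/\eta)$. Take $\bar\chi$ large enough that $L\ge2$ and $\eta L^3<1/2$. Apply Lemma 2 with $\zeta:=\eta^4/(1024L^2)$. Given the resulting $d$, put $n_0:=64d^2/\eta^2$ and $\mu:=1/(4L^2n_0^2)$. All these numbers depend only on $\bar\chi$.

\emph{Step 1: The IV problem.} Choose a constant integer $q\ge p$ with $p2^{-q}\le\eta$. Index the treatments by pairs $(v,\sigma)\in\mathcal V\times\{-1,1\}^q$, so that $k=|\mathcal V|2^q\ge1/\eta$. We regard vectors in $\mathbb R^k$ as functions of $(v,\sigma)$, and write $\mathbb E$ for uniform averages. Let $\mathcal L$ be the space of functions
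\[
\ell(v,\sigma)=\sum_{i=1}^p\beta_v(i)\sigma_i
\]
whose coefficients satisfy
\begin{equation}
\sum_{i\in\pi_{ev}^{-1}(j)}\beta_v(i)=\sum_{i\in\pi_{ew}^{-1}(j)}\beta_w(i)\qquad\text{for all }e=\{v,w\}\in\mathcal E,\ j\in[p'].\label{cons}
\end{equation}
The orthogonal projection $\Pi$ on $\mathcal L$ is a rational matrix, computable in polynomial time. Set
\[
\Gamma_s=I,\quad\lambda_s=0,\quad a_i=\frac1k,\quad b_j=1,\quad
\Omega=k\begin{bmatrix}1&0\\0&\Pi+\eta(I-\Pi)\end{bmatrix}.
\]
Without the constraints (\ref{cons}), the projection would have all diagonal entries equal to $p2^{-q}$. Hence $0\le\Pi_{jj}\le\eta$. So $\Pi+\eta(I-\Pi)$ has diagonal entries in $[\eta,2\eta]$ and eigenvalues in $[\eta,1]$. The correlation matrix of $\Omega$ therefore has eigenvalues in $[1/2,1/\eta]$, and $\chi\le2/\eta\le\bar\chi$. Also $C_j^2=1/\Omega_{jj}\le1$. By (\ref{R}),
\begin{equation}
R_\infty=\max\Big\{\mathbb E|f|:\ \|f\|_\infty\le1,\ \mathbb E[(\Pi f)^2]+\eta^{-1}\mathbb E[(f-\Pi f)^2]\le1\Big\}.\label{prog}
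\end{equation}

\emph{Step 2: YES instances.} If $\Lambda$ satisfies all edges, then $f(v,\sigma)=\sigma_{\Lambda(v)}$ belongs to $\mathcal L$ and is feasible in (\ref{prog}). Thus $R_\infty=1$.

\emph{Step 3: In NO instances, few vertices have a large coefficient.} Let $f$ be feasible, and let $\ell=\Pi f$ have coefficients $\beta_v$. Put $\Delta_v^2:=\mathbb E_\sigma[(f(v,\sigma)-\ell(v,\sigma))^2]$. Call $v$ \emph{good} if $\Delta_v^2\le\eta L$. Since $\mathbb E_v[\Delta_v^2]\le\eta$, all but a fraction $1/L$ of the vertices are good. At a good vertex, $\|\beta_v\|_2\le1+\Delta_v\le2$.

Let $\mathcal V'$ be the set of good vertices with $\|\beta_v\|_\infty\ge\eta$. We show that $|\mathcal V'|<|\mathcal V|/L$, using the decoding argument of \citet{BRS}. Suppose otherwise. For $v\in\mathcal V'$, define
\[
I_v:=\{i:|\beta_v(i)|\ge\eta/2\},\qquad J_v:=\{i:|\beta_v(i)|\ge\eta/(4d)\}.
\]
Then $1\le|I_v|\le16/\eta^2$ and $|J_v|\le n_0$. Call an edge $e$ inside $\mathcal V'$ \emph{clean} if $\pi_{ev}$ is injective on $J_v$ at both endpoints $v$. By (a), the number of edges inside $\mathcal V'$ that are not clean is at most $\sum_v\deg(v)\mu n_0^2/2=|\mathcal E|/(4L^2)$. By (c), there are therefore at least $|\mathcal E|/(4L^2)$ clean edges.

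Let $e=\{v,w\}$ be clean. Choose $i$ with $|\beta_v(i)|\ge\eta$, and put $j=\pi_{ev}(i)$. The other elements of $\pi_{ev}^{-1}(j)$ lie outside $J_v$. By (b), the left side of (\ref{cons}) thus has absolute value at least $3\eta/4$. On the right side, the labels outside $J_w$ contribute at most $\eta/4$, and at most one label lies in $J_w$. Hence $\pi_{ew}^{-1}(j)$ contains an element of $I_w$.

Label each $v\in\mathcal V'$ independently and uniformly from $I_v$, and label the other vertices arbitrarily. Each clean edge is satisfied with probability at least $\eta^4/256$. The expected fraction of satisfied edges is then at least $\zeta$, which is impossible in a NO instance.

\emph{Step 4: The remaining vertices.} Fix a good $v\notin\mathcal V'$, and write $s=\|\beta_v\|_2$, $f_v=f(v,\cdot)$ and $\ell_v=\ell(v,\cdot)$. Since $|f_v|\le1$,
\begin{equation}
\mathbb E|f_v|\le\mathbb E[\min\{|\ell_v|,1\}]+\sqrt{\eta L}.\label{fv}
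\end{equation}
If $s<1/L$, the first term on the right is at most $1/L$. Suppose that $s\ge1/L$. By the Berry--Esseen inequality for independent summands, whose constant is less than one \citep{Shevtsova}, the Kolmogorov distance between the law of $\ell_v$ and $N(0,s^2)$ is at most $\sum_i|\beta_v(i)|^3/s^3\le\eta L$. Hence
\begin{equation}
\big|P(|\ell_v|>u)-2\Phi(-u/s)\big|\le2\eta L\qquad\text{for all }u\ge0.\label{BE}
\end{equation}
If $|\ell_v|>1+1/L$, then $|\ell_v-f_v|>1/L$. By Markov's inequality, this event has probability at most $\eta L^3$. So (\ref{BE}) gives $\Phi(-(1+1/L)/s)\le\eta L^3$, that is,
\[
s\le s_L:=\frac{1+1/L}{\Phi^{-1}(1-L^3e^{-L})}=\frac{1+o(1)}{\sqrt{2L}}\qquad(L\to\infty).
\]
Integrating (\ref{BE}) over $u\in[0,1]$ yields $\mathbb E[\min\{|\ell_v|,1\}]\le\sqrt{2/\pi}\,s_L+2\eta L$.

\emph{Step 5: Conclusion.} The vertices not covered by Step 4 form a fraction at most $2/L$, and $|f|\le1$ on them. By (\ref{fv}), every NO instance therefore has
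\[
R_\infty\le\sqrt{2/\pi}\,s_L+\frac3L+2\eta L+\sqrt{\eta L}=\frac{1+o(1)}{\sqrt{\pi\log\bar\chi}},
\]
where the $o(1)$ term depends only on $\bar\chi$. With Step 2, this proves the claim for $R_\infty$.

For $c=(1,0,\ldots,0)\T$ and $t=1$, we have $x\T H_ty=x\T H_\infty y-x_0y_1$. Setting $x_0=0$ preserves membership in $K$, because $\Omega$ is block diagonal. Also $|x_0y_1|\le1/k\le\eta$. Thus $R_\infty\le R(H_t)\le R_\infty+\eta$, and the same gap holds for $R(H_t)$.
\end{proof}

\clearpage
\end{document}
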